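# Super subgradients and strong duality without a bounded base: a classification of countably determined cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a sequentially complete locally convex space ordered by a countably determined cone, that is, one whose topology at the vertex is described by countably many positive functionals. We find all such cones for which every nearly subconvexlike Slater problem has a linear, not necessarily positive, multiplier at each super minimizer. They are the nuclear cones of Isac, together with a second class defined through copies of $\ell^\infty$. Thus multipliers always exist for a closed normal cone in a nuclear Fréchet space, and they always exist in $L^p$ or $L^p_{\rm loc}$ if and only if $p=1$ or $p=\infty$. The same condition characterizes the existence of super subgradients for regular convex set-valued mappings. It also characterizes strong duality with super efficiency for Wolfe and Mond-Weir duals whose weights are fixed according to the primal solution.

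**Keywords:** Super efficiency, super subgradient, nuclear cone, set-valued optimization, strong duality.

**2020 MSC:** 90C29, 90C46, 46A40, 46B42.

## 1. Introduction

Super efficiency expresses boundedness of trade-offs in a form that makes sense for infinitely many criteria. It was defined by Borwein and Zhuang [3, 4] in normed spaces and carried over to locally convex spaces by Zheng [21]. Multiplier theorems for it have been proved under successively weaker convexity assumptions [3, 11, 13, 17, 18], and also with convex processes as multipliers [8]. Yu [20] used super subgradients to formulate duals of Wolfe and Mond-Weir type. His aim was strong duality with super efficiency, in which a primal super minimizer yields a dual super maximizer with the same value. He worked in locally convex spaces because many ordered spaces are not normable.

All these multiplier theorems assume that the ordering cone has a bounded base. One functional then certifies super efficiency, and a multiplier of rank one suffices. The assumption is severe. If a generating cone in a Fréchet space has a bounded base, then the space is normable by Baire's theorem. Among Banach lattices, only those lattice isomorphic to $L^1$-spaces qualify. So the theory does not reach the natural orders of $\mathbb R^{\mathbb N}$, $L^1_{\rm loc}$ or $L^\infty$.

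Without a bounded base, optimality conditions in terms of normal cones and coderivatives are known in Banach spaces [2, 22]. A super minimizer is then certified by infinitely many functionals, each with its own scalar multiplier. Duality requires a single linear operator that produces enough of these multipliers at once.

We determine when this is always possible, for countably determined cones in sequentially complete spaces. This class contains the cones with a bounded base, all closed normal cones in separable Fréchet spaces, and the positive cones of $L^\infty(\mathbb R^d)$ and $\mathcal D'(\mathbb R^d)$. Our main result, Theorem 3.7, says that multipliers and super subgradients always exist, under convexity and regularity hypotheses, if and only if the cone is *nuclear* or *thick*. Nuclear cones were introduced by Isac [10] to prove existence of efficient points; see also [12]. Thickness holds when $\ell^\infty$ embeds positively, and it fails in separable spaces. The positive half of the theorem allows arbitrary decision and constraint spaces. The negative half uses the constraint space $\ell^\infty$.

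Two features of our formulation cannot be avoided. First, multipliers are not required to be positive, as in the conjugate duality of Tanino and Sawaragi [16]. Positive multipliers can fail to exist in $\mathbb R^{\mathbb N}$. With $n$ criteria they can lose a factor $n-1$ in Geoffrion's trade-off bound, whereas the loss for unrestricted multipliers is independent of $n$. Second, the weights in our duals are held fixed. When they vary, dual super maximality fails already in $\mathbb R^2$, so the strong duality theorems of [20] need this correction.

The proofs draw on classical ideas. The nuclear case adapts Eidelheit's method for infinite linear systems [7], and the thick case uses Rosenthal's lemma [14]. Necessity rests on the Dunford-Pettis property of $\ell^\infty$.

Section 2 contains the definitions and a dual description of super efficiency. Section 3 proves the classification, and Section 4 treats duality.

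## 2. Notations and preliminaries

All spaces are real, Hausdorff and locally convex, and $L(X,Y)$ is the space of continuous linear operators. Let $C\ne\{0\}$ be a closed convex cone in $Y$, and let $K$ be a closed convex cone in $Z$ with nonempty interior. Their positive dual cones are $C^+$ and $K^+$. The unit vectors of a sequence space are denoted by $e_n$. An equicontinuous set $W\subset Y^*$ defines the continuous seminorm
$$p_W(y)=\sup_{f\in W}|f(y)|.$$

**Definition 2.1** ([4, 21]). A point $\bar y\in A\subset Y$ is a *super minimizer* of $A$, written $\bar y\in\operatorname{SuMin}(A,C)$, if for each neighborhood $V$ of $0$ there is a neighborhood $U$ of $0$ with
$$\operatorname{cl\,cone}(A-\bar y)\cap(U-C)\subset V.$$
It is a *super maximizer* of $A$ if $-\bar y\in\operatorname{SuMin}(-A,C)$.

By homogeneity, super minimality means that for each continuous seminorm $p$ there is a continuous seminorm $q$ with
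$$p(y)\le q(y+c),\qquad y\in\operatorname{cl\,cone}(A-\bar y),\ c\in C.\tag{2.1}$$

**Definition 2.2.** A *weight system* is a sequence $\mathcal W=(W_k)$ of nonempty, at most countable, equicontinuous subsets of $C^+$ such that every continuous seminorm is majorized on $C$ by a multiple of some $p_{W_k}$. We write $f\in\mathcal W$ for $f\in\bigcup_kW_k$, and put
$$Q(\mathcal W)=\{y\in Y: f(y)\ge0\text{ for all }f\in\mathcal W\}.$$

(i) $C$ is *countably determined* if it has a weight system.

(ii) $C$ is *nuclear* [10] if every continuous seminorm is majorized on $C$ by some $f\in Y^*$.

(iii) A countably determined cone is *thick* if for every weight system $(W_k)$ there are $k$ and $V\in L(\ell^\infty,Y)$ with $p_{W_k}(Ve_n)\not\to0$.

A countably determined cone is nuclear exactly when it has a weight system of singletons. It is thick whenever some $V\in L(\ell^\infty,Y)$ satisfies
$$Ve_n\in C\ \text{ for all }n,\qquad Ve_n\not\to0.\tag{2.2}$$

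**Remark 2.3.** The following cones are countably determined.

(i) A cone with a bounded base. Take $W_k=\{f\}$, where $f$ has positive infimum on the base.

(ii) A normal cone in a separable Fréchet space. Here the topology is given by seminorms $q_1\le q_2\le\cdots$ that are increasing on $C$. Let $(c_n)$ be dense in $C$. The Hahn-Banach theorem, applied to $y\mapsto\inf_{c\in C}q_k(y+c)$, gives $f_{k,n}\in C^+$ with $|f_{k,n}|\le q_k$ and $f_{k,n}(c_n)=q_k(c_n)$. Take $W_k=\{f_{k,n}:n\ge1\}$.

(iii) The positive cones of $\ell^\infty$, $L^\infty(\mathbb R^d)$, $L^\infty_{\rm loc}(\mathbb R^d)$ and the bounded self-adjoint operators on $\ell^2$. Use coordinates, averages over dyadic cubes, or a dense sequence of vector states. These cones satisfy (2.2).

(iv) The positive cone of $\mathcal D'(\mathbb R^d)$ with the strong topology. Take $W_k=\{\varphi_k\}$, where the test function $\varphi_k\ge0$ equals $1$ on the ball of radius $k$. This cone is nuclear.

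The next lemma is a version of the scalarization theory of [4].

**Lemma 2.4.** *Let $\mathcal W$ be a weight system and $\bar y\in A\subset Y$.*

(i) *If $A-\bar y\subset Q(\mathcal W)$, then $\bar y$ is a super minimizer of $A$. If $\bar y-A\subset Q(\mathcal W)$, then it is a super maximizer.*

(ii) *If $\bar y\in\operatorname{SuMin}(A,C)$ and $P=\operatorname{cl\,cone}(A+C-\bar y)$ is convex, then $P\subset Q(\mathcal W')$ for some weight system $\mathcal W'$. If $\mathcal W$ consists of singletons, so does $\mathcal W'$.*

*Proof.* (i) Let $p\le Mp_{W_k}$ on $C$, and take $y\in Q(\mathcal W)$, $c\in C$. Then $0\le f(c)\le f(y+c)$ for $f\in W_k$. Hence
$$p(y)\le p(y+c)+p(c)\le (p+Mp_{W_k})(y+c).$$
This gives (2.1). The second assertion follows by changing signs.

(ii) Fix $k$. Choose $q$ for $p=p_{W_k}$ as in (2.1), and put $s=p+q$. For $f\in W_k$, $y\in\operatorname{cone}(A-\bar y)$ and $c,c'\in C$,
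$$f(c)\le f(y+c'+c)-f(y)\le s(y+c'+c).$$
Thus $f(c)\le s(w+c)$ for all $w\in P$. It follows that
$$g(y)=\inf\{s(y+w+c)-f(c):w\in P,\ c\in C\}$$
is sublinear, with $-s\le g\le s$. Choose a linear functional $f'\le g$. Then $|f'|\le s$. Since $g(-w)\le0$ and $g(-c)\le-f(c)$, we have $f'\ge0$ on $P$ and $f'\ge f$ on $C$. Take $W_k'=\{f':f\in W_k\}$. $\square$

For $F:X\to2^Y$, let $\operatorname{im}(F)=\bigcup_xF(x)$. We call $F$ *convex* if $\{(x,y):y\in F(x)+C\}$ is convex.

**Definition 2.5.** Let $\bar y\in F(\bar x)$.

(i) ([20]) An operator $T\in L(X,Y)$ is a *super subgradient*, written $T\in\partial_{Su}F(\bar x,\bar y)$, if $\bar y-T\bar x\in\operatorname{SuMin}(\operatorname{im}(F-T),C)$.

(ii) $F$ is *regular* at $(\bar x,\bar y)$ if there is a continuous seminorm $r$ on $X$ with the following property. For each neighborhood $U$ of $0$ in $Y$ there is $\delta>0$ such that $F(x)+C$ meets $\bar y+U$ whenever $r(x-\bar x)\le\delta$.

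For normed $X$, regularity is lower semicontinuity of $F+C$ at $(\bar x,\bar y)$. A super subgradient can exist only if $\bar y\in\operatorname{SuMin}(F(\bar x),C)$.

Given also $G:X\to2^Z$, consider the problem
$$\text{(SOP)}\qquad\text{minimize }F(x)\quad\text{subject to }G(x)\cap(-K)\ne\emptyset,$$
with feasible set $\Omega$. Write $\operatorname{im}(F\times G)=\bigcup_xF(x)\times G(x)$. We use the hypotheses of [20], without the bounded base.

**(H)** The points $\bar x$, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-K)$ satisfy $\bar y\in\operatorname{SuMin}(F(\Omega),C)$. Some $x'$ has $F(x')\ne\emptyset$ and $G(x')\cap(-\operatorname{int}K)\ne\emptyset$. The pair $(F-\bar y,G)$ is nearly subconvexlike [19], that is, the cone
$$D=\operatorname{cl\,cone}\big(\operatorname{im}(F\times G)-(\bar y,0)+C\times K\big)\tag{2.3}$$
is convex.

**Definition 2.6.** An operator $T\in L(Z,Y)$ is a *multiplier* at $(\bar x,\bar y)$ if $\bar y$ is a super minimizer of
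$$\mathcal L_T=\{y+T(z+k):(y,z)\in\operatorname{im}(F\times G),\ k\in K\}.$$

Since $F(\Omega)\subset\mathcal L_T$, a multiplier certifies super minimality. If $T$ is positive, meaning $T(K)\subset C$, then the slack $k$ only adds elements of $C$ to the usual Lagrangian $F+T\circ G$.

We need two classical facts about $\ell^\infty$.

**Lemma 2.7.**

(i) ([14]; [5, Lemma I.4.1]) *Let $A_0\subset\mathbb N$ be infinite, and let $(m_n)_{n\in A_0}$ be bounded in $(\ell^\infty)^*$, viewed as the space of bounded finitely additive measures. For each $\varepsilon>0$ there is an infinite $A\subset A_0$ with $|m_n|(A\setminus\{n\})\le\varepsilon$ for all $n\in A$.*

(ii) ([5, Section VI.1]; [6, Section VI.7]) *If $S\in L(\ell^\infty,\ell^\infty)$ and $\|S\chi_{E_n}\|\to0$ for every sequence of disjoint sets $E_n$, then $S$ is weakly compact and $S^2$ is compact.*

## 3. Super subgradients and multipliers

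Scalar convex analysis attaches a scalar multiplier to each weight, but not in a linear way. We are free, however, to replace the weights by positive combinations, provided that these still form a weight system.

**Definition 3.1.** Let $N\subset C^+\times X^*$ be a convex cone.

(i) $N$ *lifts* a weight system $(W_k)$ if there are a continuous seminorm $r$ on $X$ and numbers $a_k>0$ such that each $f\in W_k$ has a *partner* $\lambda$ with $(f,\lambda)\in N$ and $|\lambda|\le a_kr$.

(ii) $N$ is *linearizable* if there are $T\in L(X,Y)$ and a weight system $\mathcal W'$ with $(f,f\circ T)\in N$ for all $f\in\mathcal W'$.

### 3.1. Nuclear cones

**Lemma 3.2.** *If $Y$ is sequentially complete and $N$ lifts a weight system of singletons $\{f_k\}$, then $N$ is linearizable.*

*Proof.* Let $\lambda_k$ be a partner of $f_k$. After taking partial sums and discarding finitely many terms, we may assume that $f_1\le f_2\le\cdots$ on $C$ and that $f_1(c_0)>0$ for some $c_0\in C$.

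Suppose that for some $m$, every $f_k$ is majorized on $C$ by a multiple of $f_m$. Then take $W_k'=\{f_m\}$ and $Tx=\lambda_m(x)c_0/f_m(c_0)$.

Otherwise, pass to a subsequence in which no $f_k$ is majorized on $C$ by a multiple of $f_{k-1}$. On $E=C-C$ define the increasing sequence of seminorms
$$|y|_k=\inf\{f_k(a+b):y=a-b,\ a,b\in C\}.$$
Then $|c|_k=f_k(c)$ for $c\in C$. Every continuous seminorm of $Y$ is majorized on $E$ by a multiple of some $|\cdot|_m$.

We claim that for $k\ge2$ and $\varepsilon>0$ there is $y\in E$ with
$$f_1(y)=\dots=f_{k-1}(y)=0,\qquad f_k(y)=1,\qquad |y|_{k-1}\le\varepsilon.\tag{3.1}$$
If not, then $|f_k|\le\varepsilon^{-1}|\cdot|_{k-1}$ on $E\cap\bigcap_{j<k}\ker f_j$. Extend this restriction of $f_k$ to a linear functional $g$ on $E$ with the same bound. On $E$, the difference $f_k-g$ is a linear combination of $f_1,\dots,f_{k-1}$. Hence $f_k$ is majorized on $C$ by a multiple of $f_{k-1}$, a contradiction.

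Put $y_1=c_0/f_1(c_0)$ and $\rho_1=\lambda_1$. Recursively, let
$$\rho_k=\lambda_k-\sum_{j<k}f_k(y_j)\rho_j.$$
Choose $b_k>0$ with $|\rho_k|\le b_kr$, and then choose $y_k$ as in (3.1) with $\varepsilon=2^{-k}/b_k$. Define
$$Tx=\sum_{k\ge1}\rho_k(x)y_k.$$
If $p\le M|\cdot|_m$ on $E$, then $p(\rho_k(x)y_k)\le M2^{-k}r(x)$ for $k>m$. So the series converges and $T$ is continuous. By construction, $f_k\circ T=\lambda_k$ for every $k$. $\square$

### 3.2. Thick cones

Here the idea is to insert the whole weight system, as a small perturbation, into a sequence of weights that behaves like the coordinates of $\ell^\infty$.

**Lemma 3.3.** *Let $C$ be thick. Then $Y$ contains a complemented copy of $\ell^\infty$, and every $N$ that lifts a weight system is linearizable.*

*Proof.* Let $(W_k)$ be a weight system. By thickness there are $m$, $V\in L(\ell^\infty,Y)$, $\delta>0$ and $f_n\in W_m$ such that $|f_n(Ve_n)|\ge\delta$ for infinitely many $n$. Lemma 2.7(i) gives an infinite set $A$ of such indices with
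$$|f_n\circ V|(A\setminus\{n\})\le\delta/4,\qquad n\in A.$$
For $\xi\in\ell^\infty(A)$, put $U\xi=V\tilde\xi$, where $\tilde\xi_n=\xi_n/f_n(Ve_n)$ on $A$ and $\tilde\xi_n=0$ elsewhere. Then
$$|f_n(U\xi)-\xi_n|\le\tfrac14\|\xi\|,\qquad n\in A.\tag{3.2}$$
So $U$ followed by $y\mapsto(f_n(y))_{n\in A}$ is invertible. This proves the first assertion.

Now let $N$ lift $(W_k)$. Split $A$ into infinite sets $A_1,A_2,\dots$, and list $W_k$ as $(g_n)_{n\in A_k}$, with repetitions allowed. Let $\lambda_n$ and $\eta_n$ be partners of $f_n\in W_m$ and $g_n\in W_k$. Choose $\varepsilon_k>0$ such that
$$\varepsilon_ka_k\le1,\qquad \varepsilon_kp_{W_k}(U\xi)\le\tfrac14\|\xi\|\quad\text{for all }\xi.$$
For $n\in A_k$, set
$$(f_n',\lambda_n')=(f_n,\lambda_n)+\varepsilon_k(g_n,\eta_n)\in N.$$
The sets $W_k'=\{f_n':n\in A_k\}$ are equicontinuous, and $p_{W_k'}\ge\varepsilon_kp_{W_k}$ on $C$. Hence they form a weight system.

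Define $H\xi=(f_n'(U\xi))_{n\in A}$ and $\Lambda x=(\lambda_n'(x))_{n\in A}$. By (3.2), $\|H-I\|\le\frac12$ on $\ell^\infty(A)$. Also $\|\Lambda x\|\le(a_m+1)r(x)$. Therefore $T=UH^{-1}\Lambda$ belongs to $L(X,Y)$, and $f_n'\circ T=\lambda_n'$ for all $n\in A$. $\square$

### 3.3. Existence theorems

In this subsection and the next, $Y$ is sequentially complete and $C$ is countably determined.

**Theorem 3.4.** *Let $C$ be nuclear or thick. Let $F$ be convex and regular at $(\bar x,\bar y)$, with $\bar y\in\operatorname{SuMin}(F(\bar x),C)$. Then there are $T\in L(X,Y)$ and a weight system $\mathcal W'$ such that*
$$y-\bar y-T(x-\bar x)\in Q(\mathcal W'),\qquad x\in X,\ y\in F(x).\tag{3.3}$$
*In particular, $T\in\partial_{Su}F(\bar x,\bar y)$.*

*Proof.* Assume that $(\bar x,\bar y)=(0,0)$. Lemma 2.4(ii) gives a weight system $\mathcal W$ with $F(0)\subset Q(\mathcal W)$, consisting of singletons in the nuclear case. Let $\delta_k$ correspond to $U=\{p_{W_k}\le1\}$ in Definition 2.5(ii).

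For $f\in W_k$, the function $h(x)=\inf f(F(x)+C)$ is convex. It satisfies $h(0)=0$ and $h\le1$ on $\{r\le\delta_k\}$. Hence it is proper and continuous at $0$, and has a subgradient $\lambda$ there. From $\lambda\le h$ we get $|\lambda|\le r/\delta_k$. Thus the convex cone
$$N=\{(f,\lambda)\in C^+\times X^*:\lambda(x)\le f(y)\text{ whenever }y\in F(x)\}$$
lifts $\mathcal W$. Lemma 3.2 or Lemma 3.3 gives (3.3), and Lemma 2.4(i) gives the last assertion. $\square$

**Theorem 3.5.** *Let $C$ be nuclear or thick, and assume* (H). *Then there are $T\in L(Z,Y)$ and a weight system $\mathcal W$ with*
$$T\bar z=0,\qquad T(K)\subset Q(\mathcal W),\qquad \mathcal L_T-\bar y\subset Q(\mathcal W).\tag{3.4}$$
*In particular, $T$ is a multiplier.*

*Proof.* The cone $D$ in (2.3) contains $C\times K$ and $(0,\pm\bar z)$. It also contains a point $(y_0,-k_0)$ with $k_0\in\operatorname{int}K$. Define the convex mapping $\Phi(z)=\{y:(y,z)\in D\}$.

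Let $r$ be the Minkowski functional of $(k_0-K)\cap(K-k_0)$. If $r(z)<t$, then $z+tk_0\in K$, so $ty_0\in\Phi(z)$. Hence $\Phi$ is regular at $(0,0)$.

We next show that
$$\Phi(0)=\operatorname{cl\,cone}(F(\Omega)+C-\bar y).\tag{3.5}$$
The inclusion $\supset$ is immediate. Let $y\in\Phi(0)$ and $\varepsilon>0$. The point $(y+\varepsilon y_0,-\varepsilon k_0)\in D$ is the limit of a net of points $t(u-\bar y+c,v+k)$, where $t\ge0$, $(u,v)\in F(x)\times G(x)$ and $(c,k)\in C\times K$. Eventually $t(v+k)\in-K$, so that $t=0$ or $x\in\Omega$. Hence $y+\varepsilon y_0$ belongs to the right side of (3.5). Let $\varepsilon\to0$.

The right side of (3.5) is therefore convex, and the two parts of Lemma 2.4 give $0\in\operatorname{SuMin}(\Phi(0),C)$. Apply Theorem 3.4 to $\Phi$ and change the sign of the operator. We obtain $T$ and $\mathcal W$ with $y+Tz\in Q(\mathcal W)$ on $D$. This gives both inclusions in (3.4), and also $f(T\bar z)=0$ for $f\in\mathcal W$.

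If $\bar z\ne0$, choose $z^*\in Z^*$ with $z^*(\bar z)=1$ and replace $T$ by $T-z^*(\cdot)T\bar z$. Each $f\circ T$ with $f\in\mathcal W$ is unchanged, and now $T\bar z=0$. Lemma 2.4(i) shows that $T$ is a multiplier. $\square$

### 3.4. The classification

**Lemma 3.6.** *Let $C$ be neither nuclear nor thick. Then there is a convex $F:\ell^\infty\to2^Y$, regular at $(0,0)$, such that*
$$0\in\operatorname{SuMin}(F(0),C),\qquad\partial_{Su}F(0,0)=\emptyset.$$
*With $Z=\ell^\infty$, $K=\ell^\infty_+$ and $G(z)=\{z\}$, problem* (SOP) *satisfies* (H) *at the origin and has no multiplier there.*

*Proof.* **Step 1: the mapping.** Since $C$ is not thick, there is a weight system $(B_k)$ whose seminorms $q_k=p_{B_k}$ satisfy
$$q_k(Ve_n)\to0\qquad\text{for all }k\text{ and all }V\in L(\ell^\infty,Y).\tag{3.6}$$
By taking finite unions and then a subsequence, we may assume that the $B_k$ increase and that one of two cases holds.

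(a) Every $q_k$ is majorized on $C$ by a multiple of $q_1$. Put $\Gamma=\{1\}$.

(b) No $q_k$ with $k\ge2$ is majorized on $C$ by a multiple of $q_{k-1}$. Put $\Gamma=\mathbb N$.

In case (b), fix $k\ge2$. Choose $u_n\in C$ and $h_n\in B_k$ with $q_{k-1}(u_n)\le1$ and $h_n(u_n)\ge4^n$. Then $g_k=\sum_n2^{-n}h_n$ belongs to $C^+$, and
$$\sup\{g_k(c):c\in C,\ q_{k-1}(c)\le1\}=\infty.\tag{3.7}$$

In both cases put $g_1=0$, and choose $c_0\in C$ and $g\in C^+$ with $g(c_0)=1$. The sets
$$W_k=g+g_k+B_k,\qquad k\in\Gamma,$$
form a weight system $\mathcal W$, with $W_1$ repeated in case (a). Their seminorms also satisfy (3.6), because $(e_n)$ is weakly null in $\ell^\infty$.

The set $I=\{(k,f):k\in\Gamma,\ f\in W_k\}$ is countable. It is infinite because $C$ is not nuclear. Identify $Z=\ell^\infty$ with $\ell^\infty(I)$, and put
$$D=\{(y,z):f(y)+z_{k,f}\ge0\text{ for all }(k,f)\in I\},\qquad F(z)=\{y:(y,z)\in D\}.$$
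Then $D$ is a closed convex cone containing $C\times K$. Since $\|z\|c_0\in F(z)$, the mapping $F$ is regular. Also $F(\Omega)=F(0)=Q(\mathcal W)$, so (H) holds by Lemma 2.4(i).

Here $\mathcal L_T=\{y+Tz:(y,z)\in D\}$. Thus $T$ is a multiplier exactly when $-T\in\partial_{Su}F(0,0)$. Suppose that such a $T$ exists. By Lemma 2.4(ii), $\mathcal L_T\subset Q(\mathcal W')$ for a weight system $\mathcal W'$. Fix one of its sets $W'$, and choose $m\in\Gamma$ and $M$ with $p_{W'}\le Mq_m$ on $C$.

**Step 2: truncation.** Let $D_m$ be defined like $D$, but only by the inequalities with $k\le m$. We claim that
$$\mu(y+Tz)\ge0,\qquad\mu\in W',\ (y,z)\in D_m.\tag{3.8}$$
In case (a), $D_m=D$. In case (b), take $(y,z)\in D_m$ and $\varepsilon>0$. By (3.7), for each $k>m$ there is $c_k\in C$ with
$$g_k(c_k)\ge p_{W_k}(y)+\|z\|,\qquad q_{k-1}(c_k)\le2^{-k}\varepsilon.$$
The series $\sum_{k>m}c_k$ converges absolutely in every continuous seminorm. Its sum $c$ lies in $C$ and has $q_m(c)\le\varepsilon$. For $k>m$ and $f\in W_k$ we have $f(c)\ge g_k(c_k)$, so $(y+c,z)\in D$. Hence
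$$\mu(y+Tz)\ge-\mu(c)\ge-M\varepsilon,$$
which proves (3.8).

**Step 3: compactness.** Define $J\in L(Y,Z)$ by $(Jy)_{k,f}=f(y)$ for $k\le m$ and $(Jy)_{k,f}=0$ for $k>m$. Since $\pm(y,-Jy)\in D_m$, (3.8) gives
$$\mu=\mu\circ T\circ J,\qquad\mu\in W'.\tag{3.9}$$
Put $S=JT$. Given disjoint sets $E_n\subset I$, define $V\xi=T(\sum_n\xi_n\chi_{E_n})$, with the sum taken pointwise. Then $V\in L(\ell^\infty,Y)$, so
$$\|S\chi_{E_n}\|=\max_{k\le m}p_{W_k}(Ve_n)\to0.$$
By Lemma 2.7(ii), $S^2$ is compact. Hence the fixed space of $S^*$ is finite-dimensional.

By (3.9), each $\mu\circ T$ lies in this fixed space, and $\mu=J^*(\mu\circ T)$. So $W'$ spans a finite-dimensional space. Choose a basis $\mu_1,\dots,\mu_d$ of it from $W'$. The coordinates of the members of $W'$ are bounded, since $W'$ is equicontinuous. Therefore $p_{W'}$ is majorized on $C$ by a multiple of $\mu_1+\dots+\mu_d$.

This holds for every set of $\mathcal W'$. Thus $C$ is nuclear, a contradiction. $\square$

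Theorems 3.4 and 3.5 and Lemma 3.6 together prove the main result.

**Theorem 3.7.** *Let $Y$ be sequentially complete and $C$ countably determined. The following are equivalent.*

(i) *$C$ is nuclear or thick.*

(ii) *For every $X$, every convex $F:X\to2^Y$ has a super subgradient at each point $(\bar x,\bar y)$ where it is regular and $\bar y\in\operatorname{SuMin}(F(\bar x),C)$.*

(iii) *For all $X$, $Z$ and $K$, every problem* (SOP) *satisfying* (H) *has a multiplier at $(\bar x,\bar y)$.*

**Corollary 3.8.**

(i) *For a closed normal cone in a separable Fréchet space, these properties hold if and only if the cone is nuclear. They hold for every closed normal cone in a nuclear Fréchet space.*

(ii) *For a Dedekind $\sigma$-complete Banach lattice with countably determined positive cone, they hold if and only if it is lattice isomorphic to an $L^1$-space or its norm is not order continuous.*

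(iii) *For the positive cones of $\ell^p$, $L^p(\mathbb R^d)$ and $L^p_{\rm loc}(\mathbb R^d)$, $1\le p\le\infty$, they hold if and only if $p\in\{1,\infty\}$.*

(iv) *They hold for positive distributions and for positive semidefinite operators on $\ell^2$.*

*Proof.* (i) By Lemma 3.3, a separable space has no thick cone. Nuclear Fréchet spaces are separable, and normal cones in nuclear spaces are nuclear [10, 12]. Now use Remark 2.3(ii).

(ii) If $f$ majorizes the norm on $C$, then $f(|\cdot|)$ is an equivalent lattice norm that is additive on $C$. So nuclearity is equivalent to the first alternative. In a Dedekind $\sigma$-complete Banach lattice, the norm fails to be order continuous if and only if $\ell^\infty$ embeds, and if and only if it embeds as a sublattice [1, Chapter 4]. By (2.2) and Lemma 3.3, this is equivalent to thickness.

(iii) The cones are nuclear for $p=1$ and thick for $p=\infty$. Let $1<p<\infty$. Take $n$ disjoint positive unit vectors, supported in a fixed cube in the case of function spaces. A functional majorizing the $p$-norm on such vectors would give $n\le Mn^{1/p}$ for all $n$. So the cone is not nuclear, and (i) applies.

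(iv) See Remark 2.3. $\square$

## 4. Strong duality

We first explain why the weights of the dual must be fixed. Sach, Kim and Lee [15] gave counterexamples to analogous earlier claims for proper efficiency.

**Remark 4.1.** Take $X=Z=\mathbb R$, $C=\mathbb R^2_+$, $K=\mathbb R_+$, and
$$F(x)=\{(e^x,e^{-x})\},\qquad G(x)=\{-1\}.$$
Each $\xi$ minimizes the weighted sum with weights $(e^{-\xi},e^\xi)$, so (H) holds at every point. If $S\supset F(\mathbb R)$, then $(1,0)\in\operatorname{cl\,cone}(S-\bar y)$ for every $\bar y$. Hence $S$ has no super maximizer.

The value sets of all four duals in [20] contain $F(\mathbb R)$, as the zero multiplier shows. Thus Theorems 3.4, 3.10, 3.15 and 3.21 of [20] fail as stated. The neighborhood supplied there by weak duality depends on the dual point.

### 4.1. Wolfe and Mond-Weir strong duality

For a weight system $\mathcal W$, consider the following problem in the variables $(\xi,u,v,T)$:
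$$\begin{aligned}(\mathrm{WD}_{\mathcal W})\qquad&\text{maximize}&&u+Tv\\&\text{subject to}&&(u,v)\in F(\xi)\times G(\xi),\quad T\in L(Z,Y),\\&&&f\circ T\in K^+\quad\text{for all }f\in\mathcal W,\\&&&f(y+Tz)\ge f(u+Tv)\quad\text{for all }f\in\mathcal W,\ (y,z)\in\operatorname{im}(F\times G).\end{aligned}$$
The Mond-Weir dual $(\mathrm{MWD}_{\mathcal W})$ has the objective $u$ and the additional constraints $f(Tv)\ge0$ for $f\in\mathcal W$. A feasible point of either dual is a *super maximizer* if its value is a super maximizer of the set of feasible values.

For a cone with a bounded base, one may take a single weight $y^*$ and operators $T=z^*(\cdot)\bar c$ with $y^*(\bar c)=1$. This gives the two mixed duals of [20] with $y^*$ fixed.

**Theorem 4.2 (Weak Duality).** *If $w$ is a feasible value of $(\mathrm{WD}_{\mathcal W})$ or $(\mathrm{MWD}_{\mathcal W})$, attained with the operator $T$, then*
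$$F(\Omega)-w\subset\mathcal L_T-w\subset Q(\mathcal W).$$

*Proof.* For $f\in\mathcal W$, $(y,z)\in\operatorname{im}(F\times G)$ and $k\in K$, the constraints give
$$f(y+T(z+k))\ge f(y+Tz)\ge f(u+Tv)\ge f(w).\qquad\square$$

**Theorem 4.3 (Strong Duality).** *Let $Y$ be sequentially complete and $C$ countably determined.*

(i) *If $C$ is nuclear or thick and* (H) *holds, then there are $\mathcal W$ and $T$ with $T\bar z=0$ such that $(\bar x,\bar y,\bar z,T)$ is a super maximizer of both $(\mathrm{WD}_{\mathcal W})$ and $(\mathrm{MWD}_{\mathcal W})$. Its value in both problems is $\bar y$.*

(ii) *If $C$ is neither nuclear nor thick, then there is a problem satisfying* (H) *for which $\bar y$ is not a feasible value of either dual, for any $\mathcal W$.*

*Proof.* (i) Take $\mathcal W$ and $T$ from Theorem 3.5. By (3.4), the point $(\bar x,\bar y,\bar z,T)$ is feasible for both duals and has value $\bar y$. By Theorem 4.2, $\bar y-w\in Q(\mathcal W)$ for every feasible value $w$. Apply Lemma 2.4(i).

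(ii) If $\bar y$ were a feasible value, the corresponding $T$ would be a multiplier, by Theorem 4.2 and Lemma 2.4(i). The problem in Lemma 3.6 has none. $\square$

### 4.2. The sign of the multiplier

**Remark 4.4.** Positivity of $T$ cannot be added to Theorem 3.5. Let $Y=\mathbb R^{\mathbb N}$ with its positive cone, which is nuclear, and put $f_k(y)=y_1+\dots+y_k$. On $X=Z=\ell^\infty$, with $K=\ell^\infty_+$, take
$$F(z)=\{y:f_k(y)+z_k\ge0\text{ for all }k\},\qquad G(z)=\{z\}.$$
Then (H) holds at the origin. Let $T$ be a multiplier, so that $\mathcal L_T\subset Q(\mathcal W')$ for some $\mathcal W'$. Each $\mu\in\mathcal W'$ is a finite sum $\sum a_kf_k$. Since $y\mapsto(f_k(y))$ is a bijection of $\mathbb R^{\mathbb N}$, nonnegativity of $\mu$ on $\mathcal L_T$ forces $\mu(Te_k)=a_k\ge0$.

The weights cannot all vanish on a unit vector. So we can choose nonzero $\mu,\mu'\in\mathcal W'$, with coefficients $a,a'$, such that $\max\operatorname{supp}a'>\max\operatorname{supp}a$. Let $t\ge0$ be maximal with $a'-ta\ge0$. The top coefficient of $a'$ survives, so $\mu'-t\mu\ge s\mu$ on $C$ for some $s>0$. If $T$ were positive, evaluation at the vectors $Te_k$ would give $a'-ta\ge sa$. This contradicts the choice of $t$.

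The distinction has a quantitative form for finitely many criteria. Let $Y=\mathbb R^n$ and $C=\mathbb R^n_+$. Following Geoffrion [9], we say that $\bar y$ has *trade-off bound* $M\ge0$ in $A$ if
$$\|(y-\bar y)^-\|_\infty\le M\|(y-\bar y)^+\|_\infty,\qquad y\in A.$$

**Theorem 4.5.** *Let $Y=\mathbb R^n$ and $C=\mathbb R^n_+$. If* (H) *holds and $\bar y$ has trade-off bound $M$ in $F(\Omega)$, then it has trade-off bound $(M+2)^2$ in $\mathcal L_T$ for some $T\in L(Z,Y)$. On the other hand, there is a linear problem satisfying* (H)*, with $M=1$, for which no positive $T$ gives a bound smaller than $n-1$.*

*Proof.* A trade-off bound in $A$ passes to $P=\operatorname{cl\,cone}(A+C-\bar y)$. It is implied by the existence of row vectors
$$f_i\in P^+,\qquad f_i\ge e_i,\qquad\|f_i\|_1\le M+1\qquad(i=1,\dots,n).\tag{4.1}$$
For convex $P$ the converse holds. Indeed, if $P^+$ missed $e_i+\{\beta\ge0:\|\beta\|_1\le M\}$, separation would give $w\in P$ with $w_i+M\|w^+\|_\infty<0$.

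Choose the $f_i$ for the cone $P=\Phi(0)$ in (3.5). The scalar subgradient argument in the proof of Theorem 3.4 gives $\lambda_i\in Z^*$ with $f_i(y)+\lambda_i(z)\ge0$ on $D$.

The matrix with rows $f_i$ has trace at least $n$, and its eigenvalues have modulus at most $M+1$. So its rank is at least $n/(M+1)$. Let $(f_a)_{a\in R}$ be a maximal independent set of rows. Partition $\{1,\dots,n\}$ into sets $E_a\ni a$, $a\in R$, each with at most $M+2$ elements. Put
$$(g_a,\eta_a)=t(f_a,\lambda_a)+\sum_{i\in E_a\setminus\{a\}}(f_i,\lambda_i).$$
A nonzero maximal minor of $(f_a)$ is the leading coefficient, as a polynomial in $t$, of the corresponding minor of $(g_a)$. Hence the $g_a$ are independent for some $t\in[1,2]$. Choose $T$ with $g_a\circ T=\eta_a$ for all $a$.

Each $g_a$ is nonnegative on $\mathcal L_T-\bar y$ and majorizes $e_i$ for $i\in E_a$. Also $\|g_a\|_1\le(M+3)(M+1)$. By (4.1), this proves the first assertion.

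For the second, let $B=I+\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Take $X=Z=\mathbb R^n$, $K=\mathbb R^n_+$, $F(x)=\{x\}$ and $G(x)=\{-Bx\}$. The rows of $B$ show that $0$ has trade-off bound $1$. Suppose that $T\ge0$ gives the bound $M'$. The vectors $f_i$ in (4.1) for $\mathcal L_T$ then satisfy $f_i=f_iTB$.

All entries of $B$ are positive, so every nonzero nonnegative solution of $f=fTB$ is strictly positive. Subtracting from one solution the largest possible multiple of another shows that all $f_i$ are proportional. Let $i$ be a coordinate where their common direction is smallest. Then $f_i\ge\mathbf 1^{\mathsf T}$, and hence $M'+1\ge n$. $\square$
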